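\documentclass[11pt]{article}

\usepackage[a4paper,textwidth=15cm,textheight=25cm]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\hfill\rule{0.5em}{0.5em}\par\medskip}

\newcommand{\bF}{\overline{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lec}{\leq_{\rm c}}
\newcommand{\les}{\leq_{\ast}}
\newcommand{\het}{\trianglelefteq}

\title{On the comparability of gamma standby systems with respect to the star and convex transform orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We compare two cold standby systems whose independent components have gamma lifetimes with the same list of shape parameters, assuming that each ratio of consecutive ordered rates is at least as large in the second system as in the first. We prove that the systems are always ordered in the star transform order. They are ordered in the convex transform order whenever the components of the first system with the smallest rate have total shape at least 1. This includes exponential components, for which the corresponding comparison of parallel systems is known to fail. The threshold is sharp: if the smallest rate of the first system is simple and its shape is below 1, the systems are not comparable in the convex transform order unless their rates are proportional. Both ordering results extend to generalized gamma convolutions.
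\end{abstract}

\section{Introduction}
A recurring expectation in reliability theory is that a redundant system ages more slowly when its components become more unequal. The convex transform order of van Zwet~\cite{VZ} gives this a precise meaning that does not depend on the unit of time. A lifetime that is smaller in this order ages faster and is less skewed, and the lifetimes smaller than the exponential are those with increasing failure rate. The star transform order is a weaker relation, which still implies the Lorenz order and the ordering of the coefficients of variation (see Section~4.B in Shaked and Shanthikumar~\cite{SS07}).

For parallel systems with exponential components, Kochar and Xu~\cite{KX09} confirmed the expectation when one of the systems is homogeneous, and conjectured it for two heterogeneous systems with rates ordered by majorization. Arab, Hadjikyriakou and Oliveira~\cite{AHO19} showed that, with two components, the star transform order holds but the convex transform order does not. In~\cite{AHO20} they extended the negative conclusion to parallel systems of any size whose smallest rates are simple. One is led to ask whether the convex transform order is simply too strong to rank heterogeneous redundant systems, or whether the failure is tied to parallel redundancy.

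This paper answers the question for the other basic form of redundancy, cold standby, where the lifetime of the system is the sum of the lifetimes of the components. We allow any number of gamma components, with arbitrary shapes. The ordered rates $\theta_i$ are regarded as more heterogeneous than the ordered rates $\lambda_i$ if $\theta_i/\lambda_i$ increases with $i$. For two components this is, up to scale, the assumption of Kochar and Xu. Under this condition the star transform order always holds (Theorem~\ref{thm:star}). Moreover, the transformation that carries the first lifetime into the second is convex wherever the failure rate of the first system increases (Theorem~\ref{thm:convex}). Hence the convex transform order holds if the components with rate $\lambda_1$ have total shape at least 1, and in particular for exponential components. When $\lambda_1$ is simple, its shape is below 1 and the rates are not proportional, the phenomenon found in~\cite{AHO19} reappears: the systems are star ordered, but not comparable in the convex transform order (Theorem~\ref{thm:non}). The condition on the rates is also necessary if either order is to hold for all numbers of exponential spares of each type (Corollary~\ref{cor:nec}). Finally, the ordering results pass to generalized gamma convolutions (Theorem~\ref{thm:ggc}).

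Earlier comparisons of the shape of gamma convolutions concern the star transform order or a single crossing of the distribution functions. Kochar and Xu~\cite{KX11,KX12} obtained the star transform order for two summands. The comparison with a homogeneous sum was treated by Diaconis and Perlman~\cite{DP90} and Yu~\cite{Yu09}. The closest result for two heterogeneous sums of arbitrary length is due to Yu~\cite{Yu17}, and is quoted as Theorem~\ref{thm:Yu} below. It leads to the star transform order when all the components have a common shape $\alpha\geq1$. Its proof relies on log-concavity, and the same paper shows that the related unique crossing conjecture of~\cite{DP90} is false for $\alpha<1$. Our star ordering has no restriction on the shapes, so it covers positive quadratic forms in centred Gaussian variables. For the convex transform order, which requires the control of two crossings, we know of no earlier general comparison between two heterogeneous sums.

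\section{Preliminaries}
For a lifetime $X$ we write $F_X$, $\bF_X=1-F_X$, $f_X$ and $r_X=f_X/\bF_X$ for the distribution function, the tail, the density and the failure rate. All the distribution functions to be compared vanish at 0, and are continuous and strictly increasing on $[0,+\infty)$. The words increasing and decreasing are used in the wide sense, and $X$ is IFR if $r_X$ is increasing.

\begin{definition}
Given lifetimes $X$ and $Y$, let $R(x)=F_Y^{-1}(F_X(x))$.
\begin{enumerate}
\item We write $X\lec Y$ (convex transform order) if $R$ is convex.
\item We write $X\les Y$ (star transform order) if $R(x)/x$ is increasing.
\end{enumerate}
\end{definition}
Both relations are unaffected by rescaling either variable, and the first implies the second. When $f_X$ is smooth and positive on $(0,+\infty)$, put
$$
J_X(u)=-\frac{f_X'(x)}{f_X(x)^2},\qquad\mbox{where } u=F_X(x)\in(0,1).
$$
Logarithmic differentiation of $R'(x)=f_X(x)/f_Y(R(x))$ and of $r_X$ gives
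\begin{equation}\label{eq:J}
\frac{R''(x)}{R'(x)}=f_X(x)\bigl(J_Y(u)-J_X(u)\bigr),\qquad
\frac{r_X'(x)}{r_X(x)}=f_X(x)\Bigl(\frac1{1-u}-J_X(u)\Bigr).
\end{equation}
In particular, $X\lec Y$ if and only if $J_X\leq J_Y$.

Throughout, $G_1,\ldots,G_n$ are independent gamma variables with rate 1 and shapes $\alpha_1,\ldots,\alpha_n>0$, and $a=\alpha_1+\cdots+\alpha_n$. A vector of rates $\lambda$ always satisfies $0<\lambda_1\leq\cdots\leq\lambda_n$. The lifetime of the standby system and its \emph{leading shape} are
$$
S_\lambda=\sum_{i=1}^n\frac{G_i}{\lambda_i}\qquad\mbox{and}\qquad
\ell(\lambda)=\sum_{i:\,\lambda_i=\lambda_1}\alpha_i.
$$
The Laplace transform of $S_\lambda$ is $L(s)=\prod_i(1+s/\lambda_i)^{-\alpha_i}$. Integrating the joint density of the summands over a simplex shows that its density is
\begin{equation}\label{eq:dens}
f(t)=\frac{\prod_i\lambda_i^{\alpha_i}}{\Gamma(a)}\;t^{a-1}\,\E\exp\Bigl(-t\sum_i\lambda_iU_i\Bigr),\qquad t>0,
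\end{equation}
where $(U_1,\ldots,U_n)$ has the Dirichlet distribution with parameters $\alpha_1,\ldots,\alpha_n$. Thus $f$ is positive and real analytic in $t>0$ and in the rates, and $t^{1-a}f(t)$ extends to an entire function that is positive at 0.

The first lemma will let us assume $a\geq4$, which removes all boundary terms at the origin.

\begin{lemma}\label{lem:approx}
Let $X=S_\lambda$ and $X_m=X+G/m$, where $G$ is gamma with shape 4 and rate 1, independent of $X$. As $m\to+\infty$, $F_{X_m}^{-1}(u)\to F_X^{-1}(u)$ and $J_{X_m}(u)\to J_X(u)$ for every $u\in(0,1)$.
\end{lemma}
\begin{proof}
The quantiles converge because $X_m\to X$. It remains to show that $f_{X_m}\to f$ and $f_{X_m}'\to f'$ uniformly on $[3\delta,+\infty)$, for each $\delta>0$. Let $\psi_m$ be the density of $G/m$, and let $\chi$ be smooth, with values in $[0,1]$, equal to 0 on $(-\infty,\delta]$ and to 1 on $[2\delta,+\infty)$. By \eqref{eq:dens}, $\chi f$ has bounded first and second derivatives. Hence $(\chi f)*\psi_m\to\chi f$ uniformly, together with the first derivative. On $[3\delta,+\infty)$, the function $((1-\chi)f)*\psi_m$ and its derivative are bounded by $\sup_{x\geq\delta}(\psi_m(x)+|\psi_m'(x)|)$, which tends to 0.
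\end{proof}

As in~\cite{AHO19}, the arguments rest on counting changes of sign, zeros being ignored. We use two classical facts (see Karlin~\cite{Kar68} and, for the first, Tossavainen~\cite{Toss07}).

\begin{theorem}\label{thm:signs}
\begin{enumerate}
\item If $b_1<\cdots<b_k$, the function $\sum_j\gamma_je^{-b_jt}$ has no more sign changes than the sequence $\gamma_1,\ldots,\gamma_k$.
\item Convolving a finite signed measure with an exponential density does not increase its number of sign changes.
\end{enumerate}
\end{theorem}

For non-integer shapes, $f$ is not an exponential polynomial. The next lemma brings it within reach of Theorem~\ref{thm:signs}. It rests on Steutel's representation of mixtures of exponentials (see Chapter~VI in~\cite{SvH04}). Factorizations of this kind were used by Simon~\cite{Sim15} and Kwa\'snicki~\cite{Kwa20} to count the zeros of the derivatives of a density.

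\begin{lemma}\label{lem:fact}
Let $a\geq4$. There are a density $p$ of a finite sum of independent exponential variables, with $p\in C^2(\mathbb{R})$, and finite mixtures $g_m$ of exponential densities, such that $(p*g_m)^{(j)}\to f^{(j)}$ pointwise for $j=0,1,2$.
\end{lemma}
\begin{proof}
With $N(z)=\sum_{i:\,\lambda_i\leq z}\alpha_i$, we have
$$
L(s)=\exp\Bigl(-\int_0^\infty\frac{s}{z(z+s)}\,N(z)\,dz\Bigr).
$$
Write $N=\lfloor N\rfloor+\eta$, where $0\leq\eta<1$, and let $L=L_1L_2$ be the corresponding factorization. Then $L_1(s)=\prod_{j=1}^{\lfloor a\rfloor}(1+s/\mu_j)^{-1}$, where $\mu_j=\min\{z:N(z)\geq j\}$. So $L_1$ is the transform of the density $p$ of a sum of at least four exponential variables, and $p$, $p'$, $p''$ are bounded and continuous on $\mathbb{R}$.

Divide $[\lambda_1,\lambda_1+m]$ into cells of length $1/m$. In each cell keep the initial subinterval whose length is the integral of $\eta$ over the cell, and discard those of length 0. Call the remaining intervals $[b_j,d_j]$, $j=1,\ldots,k$, and put $b_{k+1}=\lambda_1+m$. Then $b_1<d_1<b_2<\cdots<d_k<b_{k+1}$. Replacing $\eta$ by the indicator of the union of these intervals and $[b_{k+1},+\infty)$ turns $L_2$ into
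$$
\frac{\prod_{j=1}^k(1+s/d_j)}{\prod_{j=1}^{k+1}(1+s/b_j)}=\sum_{j=1}^{k+1}\frac{\pi_j}{s+b_j}.
$$
Each residue $\pi_j$ is positive, since its numerator and its denominator both contain $j-1$ negative factors. The function above is therefore the transform of a mixture of exponential densities, $g_m(t)=\sum_j\pi_je^{-b_jt}$.

As $s/(z(z+s))$ is decreasing and integrable on $[\lambda_1,+\infty)$, these transforms converge to $L_2$. Hence $g_m(t)\,dt$ converges weakly to a probability measure $\nu$ with $f=p*\nu$. The conclusion follows because $p$, $p'$ and $p''$ are bounded and continuous.
\end{proof}

The following count is the key to both orders. We write $D$ for differentiation.

\begin{lemma}\label{lem:key}
Let $a\geq4$, and let $Q$ be a monic real polynomial, either of degree 1, or of degree 2 without real roots. Then $Q(D)f$ is positive on some interval $(0,\delta)$, and changes sign at most twice on $(0,+\infty)$.
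\end{lemma}
\begin{proof}
By \eqref{eq:dens}, the highest derivative dominates near 0, and it is positive there. Pointwise limits do not increase the number of sign changes. So, by Lemma~\ref{lem:fact}, we may replace $f$ by $p*g$, where $g(t)=\sum_j\pi_je^{-b_jt}$ for $t\geq0$ and all $\pi_j>0$. With the derivatives of $g$ taken on $[0,+\infty)$,
$$
(p*g)'=g(0)p+p*g',\qquad (p*g)''=g(0)p'+g'(0)p+p*g''.
$$
Put $\widetilde g(t)=\sum_j\pi_jQ(-b_j)e^{-b_jt}$ for $t>0$, and let $\delta_x$ be the unit mass at $x$.
\begin{description}
\item[{\rm\textit{Case 1}. $Q$ has degree 1:}]
Here $Q(D)(p*g)=p*\bigl(g(0)\delta_0+\widetilde g\bigr)$. The sequence $Q(-b_j)$ changes sign at most once, hence so does $\widetilde g$. The measure in parentheses has at most two sign changes.
\item[{\rm\textit{Case 2}. $Q$ has degree 2:}]
Now $\widetilde g>0$ and, for some constant $c$,
$$
Q(D)(p*g)=g(0)p'+cp+p*\widetilde g
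=\lim_{\varepsilon\downarrow0}\;p*\Bigl(\frac{g(0)}{\varepsilon}\,\delta_{-\varepsilon}+\Bigl(c-\frac{g(0)}{\varepsilon}\Bigr)\delta_0+\widetilde g\Bigr).
$$
For small $\varepsilon$, the sign pattern of the measure in parentheses is ``$+,-,+$''.
\end{description}
In both cases we conclude by applying part 2 of Theorem~\ref{thm:signs} to each exponential factor of $p$.
\end{proof}

A first consequence describes the shape of $f$. Log-concavity in this class of distributions was studied by Yamazato~\cite{Yam95}, and the passage from $f'/f$ to the failure rate is the one used by Glaser~\cite{Gla80}.

\begin{lemma}\label{lem:shape}
Let $a\geq4$, $X=S_\lambda$ and $\rho=f'/f$.
\begin{enumerate}
\item There is $t_0\in(0,+\infty]$ such that $\rho$ is strictly decreasing on $(0,t_0)$ and strictly increasing on $(t_0,+\infty)$.
\item If $r_X'(t)>0$, then $t<t_0$.
\item If $\ell(\lambda)\geq1$, then $t_0=+\infty$ and $X$ is {\rm IFR}.
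\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $s_1<s_2<s_3$ and $\max\{\rho(s_1),\rho(s_3)\}<y<\rho(s_2)$. Then $f'-yf$, being positive near 0, takes the signs ``$+,-,+,-$'', against Lemma~\ref{lem:key}. So the sublevel sets of $\rho$ are intervals. Since $\rho$ is analytic and $\rho(0^+)=+\infty$, part 1 follows.

Next, $\int_t^\infty\rho f=-f(t)$ gives
\begin{equation}\label{eq:rate}
\frac{r_X'(t)}{r_X(t)}=\rho(t)+r_X(t)=\frac1{\bF_X(t)}\int_t^\infty\bigl(\rho(t)-\rho(s)\bigr)f(s)\,ds.
\end{equation}
This is negative for $t\geq t_0$, which proves part 2.

For part 3, let $W$ be the sum of the components whose rate exceeds $\lambda_1$. Up to a positive constant, $e^{\lambda_1t}f(t)$ equals $\E\bigl[(t-W)^{\ell(\lambda)-1}e^{\lambda_1W};\,W<t\bigr]$, which increases with $t$. Hence $\rho\geq-\lambda_1$. If $t_0$ were finite, $\rho$ would eventually exceed $-\lambda_1+\varepsilon$ for some $\varepsilon>0$. This contradicts $f(t)=O(t^{a-1}e^{-\lambda_1t})$, which follows from \eqref{eq:dens}. So $t_0=+\infty$, and \eqref{eq:rate} shows that $X$ is IFR.
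\end{proof}

The last tool converts a single change of sign into an inequality.

\begin{lemma}\label{lem:weights}
Let $\kappa$ be continuous on $[0,t]$, with $\kappa\leq0$ on $[0,x_0)$ and $\kappa\geq0$ on $(x_0,t]$ for some $x_0\in[0,t]$. Put $m_i=\int_0^te^{-\lambda_ix}\kappa(x)\,dx$. If $\sum_i\alpha_im_i=0$, then $\sum_i\alpha_ic_im_i\geq0$ whenever $c_1\geq\cdots\geq c_n$.
\end{lemma}
\begin{proof}
The function $z\mapsto\int_0^te^{-z(x-x_0)}\kappa(x)\,dx$ is decreasing, as $(x-x_0)\kappa(x)\geq0$. Its value at $\lambda_i$ has the sign of $m_i$. Hence there is $j\in\{0,\ldots,n\}$ with $m_i\geq0$ for $i\leq j$ and $m_i\leq0$ for $i>j$. Choose $c$ such that $c_i\geq c$ for $i\leq j$ and $c_i\leq c$ for $i>j$. Then $\sum_i\alpha_ic_im_i=\sum_i\alpha_i(c_i-c)m_i\geq0$.
\end{proof}

\section{Main results}
From now on $X=S_\lambda$ and $Y=S_\theta$, built with the same shapes $\alpha_1,\ldots,\alpha_n$. For comparison, we first state Theorem~1 of Yu~\cite{Yu17} in terms of rates. It is not used in the proofs.

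\begin{theorem}\label{thm:Yu}
Let $\alpha_1=\cdots=\alpha_n\geq1$. Assume that $\prod_i\lambda_i<\prod_i\theta_i$ and that, for some $1\leq k<n$, $\theta_i<\lambda_i$ for $i\leq k$ and $\theta_i>\lambda_i$ for $i>k$. Then $F_X-F_Y$ changes sign exactly once, in the order ``$-,+$''.
\end{theorem}

The transform orders ignore scale, so we compare heterogeneity through a relation that does the same. It is the classical monotone ratio condition (see Section~5.B in Marshall and Olkin~\cite{MO79}).

\begin{definition}
For two vectors of rates, we write $\lambda\het\theta$ if
$$
\frac{\theta_1}{\lambda_1}\leq\frac{\theta_2}{\lambda_2}\leq\cdots\leq\frac{\theta_n}{\lambda_n}.
$$
\end{definition}

\begin{remark}
If $n=2$ and $\lambda_1+\lambda_2=\theta_1+\theta_2$, then $\lambda\het\theta$ means that $\theta$ majorizes $\lambda$, which is the assumption in~\cite{KX09,AHO19}. For $n=3$, majorization does not even imply $X\les Y$. Indeed, for exponential components with $\lambda=(2,4,4)$ and $\theta=(2,3,5)$, the ratio $R(x)/x$ tends to $(32/30)^{1/3}$ at 0 and to 1 at $+\infty$.
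\end{remark}

We shall move continuously from $\lambda$ to $\theta$ and follow the quantiles, as in Saunders and Moran~\cite{SM78}. Differentiating a gamma convolution with respect to its weights is also a familiar device (see Bock et al.~\cite{BDHP87}). Assume $\lambda\het\theta$ and set
$$
c_i=\log\frac{\lambda_i}{\theta_i},\qquad \lambda_i(\tau)=\lambda_i^{1-\tau}\theta_i^{\tau}=\lambda_ie^{-c_i\tau},\qquad 0\leq\tau\leq1.
$$
Then $c_1\geq\cdots\geq c_n$, and the rates $\lambda_i(\tau)$ remain in increasing order. Let $F$, $f$, $L$ and $\rho=f'/f$ now refer to $S_{\lambda(\tau)}$, and let $q(\tau,u)$ be its quantile function. By \eqref{eq:dens}, $q$ is smooth in both variables, and we may differentiate Laplace transforms under the integral sign. The transform of $F$ is $L(s)/s$, and
$$
-\frac{\partial}{\partial\tau}\,\frac{L(s)}{s}=L(s)\sum_i\frac{\alpha_ic_i}{s+\lambda_i(\tau)},\qquad
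-L'(s)=L(s)\sum_i\frac{\alpha_i}{s+\lambda_i(\tau)}.
$$
Define
$$
\varphi_i(t)=\int_0^te^{-\lambda_i(\tau)x}\,\frac{f(t-x)}{f(t)}\,dx,\qquad v(t)=\sum_i\alpha_ic_i\varphi_i(t).
$$
Inverting the two transforms gives $-\partial F/\partial\tau=vf$ and $tf(t)=f(t)\sum_i\alpha_i\varphi_i(t)$. Since $F(q(\tau,u))=u$, we obtain
\begin{equation}\label{eq:flow}
\frac{\partial q}{\partial\tau}=v(q),\qquad\qquad \sum_i\alpha_i\varphi_i(t)=t.
\end{equation}

\begin{theorem}\label{thm:star}
If $\lambda\het\theta$, then $X\les Y$, for every choice of the shapes $\alpha_1,\ldots,\alpha_n>0$.
\end{theorem}
\begin{proof}
We must show that $F_Y^{-1}(u)/F_X^{-1}(u)$ is increasing. Add to both systems a component of shape 4, with rates $\lambda_{n+1}=m>\lambda_n$ and $\theta_{n+1}=m\theta_n/\lambda_n$. This preserves the relation $\het$ and the leading shapes. Letting $m\to+\infty$ and using Lemma~\ref{lem:approx}, we see that it suffices to treat the case $a\geq4$.

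Fix $\tau$ and $t>0$. As $f(0)=0$,
$$
\Bigl(\frac{\varphi_i(t)}{t}\Bigr)'=\int_0^te^{-\lambda_i(\tau)x}\kappa(x)\,dx,\qquad
\kappa(x)=\frac{f(t-x)}{tf(t)}\Bigl(\rho(t-x)-\rho(t)-\frac1t\Bigr),
$$
with $\kappa(t)=0$. By Lemma~\ref{lem:shape}, the set of $s\in(0,t]$ for which $\rho(s)\leq\rho(t)+1/t$ is an interval, and it contains $t$. So $\kappa$ has the sign pattern required in Lemma~\ref{lem:weights}. Moreover, $\sum_i\alpha_i(\varphi_i(t)/t)'=0$ by \eqref{eq:flow}. It follows that $v(t)/t$ is increasing. Therefore $\partial\log q/\partial\tau=v(q)/q$ is increasing in $u$ for each $\tau$. Integrating over $\tau\in[0,1]$ shows that $\log\bigl(F_Y^{-1}(u)/F_X^{-1}(u)\bigr)$ is increasing.
\end{proof}

We now come to the main theorem.

\begin{theorem}\label{thm:convex}
Let $\lambda\het\theta$. For every choice of the shapes,
\begin{equation}\label{eq:main}
J_Y(u)\geq\min\Bigl\{J_X(u),\frac1{1-u}\Bigr\},\qquad 0<u<1.
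\end{equation}
Consequently:
\begin{enumerate}
\item $R''(x)\geq0$ at every $x>0$ where $r_X'(x)\geq0$.
\item If $\ell(\lambda)\geq1$, then $X$ is {\rm IFR} and $X\lec Y$. This holds, in particular, when the components are exponential.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume first that $a\geq4$.
\begin{description}
\item[{\rm\textit{Step 1. The function $v$ is convex where $f$ is log-concave}.}]
Fix $\tau$, and let $t_0$ be given by Lemma~\ref{lem:shape} for $S_{\lambda(\tau)}$. Take $t<t_0$ with $\rho'(t)<0$. As $f(0)=f'(0)=0$, differentiating twice gives
$$
\varphi_i''(t)=\int_0^te^{-\lambda_i(\tau)x}\,\frac{h(t-x)}{f(t)}\,dx,
$$
where
$$
h(s)=f''(s)-2\rho(t)f'(s)+\bigl(\rho(t)^2-\rho'(t)\bigr)f(s).
$$
Thus, with $t$ held fixed, $h=Q(D)f$ for $Q(z)=(z-\rho(t))^2-\rho'(t)$. This polynomial has no real roots. Also $h(t)=0$, because $f''/f=\rho'+\rho^2$.

We claim that there are no points $0<s_1<s_2<t$ with $h(s_1)<0<h(s_2)$. If there were, then for small $\varepsilon>0$ the function $h-\varepsilon f$ would be positive near 0, negative at $s_1$, positive at $s_2$ and negative at $t$. But $h-\varepsilon f=(Q-\varepsilon)(D)f$, and $Q-\varepsilon$ has no real roots for $\varepsilon<-\rho'(t)$. This contradicts Lemma~\ref{lem:key}.

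By the claim, $\kappa(x)=h(t-x)/f(t)$ has the sign pattern required in Lemma~\ref{lem:weights}. By \eqref{eq:flow}, $\sum_i\alpha_i\varphi_i''(t)=0$. Hence $v''(t)\geq0$. The points where $\rho'<0$ are dense in $(0,t_0)$, so $v''\geq0$ on all of $(0,t_0)$.

\item[{\rm\textit{Step 2. The exponential distribution acts as a barrier}.}]
The intermediate densities need not be log-concave, even if $f_X$ is, so Step 1 cannot simply be integrated over $\tau$. Fix $u$ and put $J(\tau)=J_{S_{\lambda(\tau)}}(u)$. With subscripts denoting partial derivatives, $q_u=1/f(q)$ and $J=(\log q_u)_u$. From \eqref{eq:flow} we get $(\log q_u)_\tau=v'(q)$, and then
$$
J'(\tau)=v''(q)\,q_u.
$$
Suppose that $J(\tau)<1/(1-u)$. By \eqref{eq:J}, the failure rate of $S_{\lambda(\tau)}$ has positive derivative at $q(\tau,u)$. Lemma~\ref{lem:shape} gives $q(\tau,u)<t_0$, and Step 1 gives $J'(\tau)\geq0$.

Let $M=\min\{J(0),1/(1-u)\}$, and suppose that $J(1)<M$. Let $\tau_0$ be the last point of $[0,1]$ where $J=M$. On $(\tau_0,1]$ we have $J<1/(1-u)$, so $J$ is increasing there. Then $J(1)\geq M$, a contradiction. This proves \eqref{eq:main}.
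\end{description}
If $\ell(\lambda)\geq1$, Lemma~\ref{lem:shape} and \eqref{eq:J} also give $J_X(u)\leq1/(1-u)$. For arbitrary $a$, add a component as in the proof of Theorem~\ref{thm:star}. By Lemma~\ref{lem:approx}, this inequality and \eqref{eq:main} both pass to the limit. Statements 1 and 2 now follow from \eqref{eq:J}.
\end{proof}

Note that statement 2 imposes nothing on the leading shape of $Y$, or on the shapes of the components with rate larger than $\lambda_1$. We show next that the value 1 cannot be lowered. The idea of reading non-comparability from an asymptote of $R$ comes from~\cite{AHO20}. For the parallel systems with simple smallest rates treated there, the asymptote passes through the origin, which settles the matter. For sums it does not, and the decision is made by the next term of the expansion.

\begin{theorem}\label{thm:non}
Let $\lambda\het\theta$, with $\lambda$ and $\theta$ not proportional. If $\ell(\lambda)=\ell(\theta)<1$, then $X$ and $Y$ are not comparable with respect to the convex transform order.
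\end{theorem}
\begin{proof}
Rescale so that $\lambda_1=\theta_1=1$. Then $\theta_i\geq\lambda_i$ for all $i$, with at least one strict inequality. Since the leading shapes agree, the same indices have rate 1 in both systems. Merging these components, we may assume that $\alpha_1=\beta<1$ and $\lambda_2>1$.

Write $X=G_1+W$, and let $H(x)=\mathbb{P}(G_1>x)$ for $x\in\mathbb{R}$. As $\beta<1$, we have $H(x)\leq e^{-x}$ for all real $x$. Moreover,
$$
K(x)=e^xH(x)=\frac{x^{\beta-1}}{\Gamma(\beta)}\Bigl(1-\frac{1-\beta}{x}+O(x^{-2})\Bigr),\qquad x\to+\infty.
$$
Hence $x\bigl(K(x-y)/K(x)-1\bigr)$ tends to $(1-\beta)y$ for each $y\geq0$. For large $x$ and $0\leq y\leq x/2$, it is bounded in absolute value by a constant times $1+y$. Since $\lambda_2>1$, the quantity
$$
e^x\,\E\bigl[H(x-W);\,W>x/2\bigr]\leq\E\bigl[e^W;\,W>x/2\bigr]
$$
is exponentially small. By dominated convergence,
$$
\bF_X(x)=\E H(x-W)=H(x)\Bigl(\E e^W+\frac{1-\beta}{x}\,\E\bigl[We^W\bigr]+o(x^{-1})\Bigr).
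$$
With $z_i=1/(\lambda_i-1)$, put
$$
A_\lambda=\log\E e^W=\sum_{i\geq2}\alpha_i\log(1+z_i),\qquad
B_\lambda=\frac{\E[We^W]}{\E e^W}=\sum_{i\geq2}\alpha_iz_i.
$$
We have shown that
\begin{equation}\label{eq:tail}
\log\bF_X(x)=-x-(1-\beta)\log x-\log\Gamma(\beta)+A_\lambda+\frac{(1-\beta)(B_\lambda-1)}{x}+o(x^{-1}),
\end{equation}
and the same holds for $Y$, with $A_\theta$ and $B_\theta$.

Insert these expansions in $\bF_Y(R(x))=\bF_X(x)$. We find first that $R(x)/x\to1$, then that $x-R(x)\to d$, where $d=A_\lambda-A_\theta>0$, and finally that
$$
R(x)-x+d=\frac{1-\beta}{x}\Bigl((B_\theta-A_\theta)-(B_\lambda-A_\lambda)\Bigr)+o(x^{-1}).
$$
The coefficient of $1/x$ is negative, because $z-\log(1+z)$ is strictly increasing for $z>0$. So $R(x)-x+d$ is positive at 0, is negative for large $x$, and tends to 0. A convex function that tends to 0 at $+\infty$ is nonnegative, and a concave one is nonpositive. Thus $R$ is neither convex nor concave.
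\end{proof}

\begin{corollary}\label{cor:iff}
\begin{enumerate}
\item Let $\lambda_1<\lambda_2$ and $\lambda\het\theta$, with $\lambda$ and $\theta$ not proportional. Then $X\lec Y$ if $\alpha_1\geq1$, while $X$ and $Y$ are not comparable in this order if $\alpha_1<1$.
\item Fix the shapes and $\lambda$. Then $S_\lambda\lec S_\theta$ for every $\theta$ with $\lambda\het\theta$ if and only if $\ell(\lambda)\geq1$ or $\lambda_1=\cdots=\lambda_n$.
\end{enumerate}
\end{corollary}
\begin{proof}
In part 1 we have $\ell(\lambda)=\ell(\theta)=\alpha_1$, so Theorems~\ref{thm:convex} and~\ref{thm:non} apply.

In part 2, the case $\ell(\lambda)\geq1$ is Theorem~\ref{thm:convex}. If $\ell(\lambda)<1$ and $\lambda_1<\lambda_n$, apply Theorem~\ref{thm:non} to $\theta=(\lambda_1,\ldots,\lambda_{n-1},2\lambda_n)$. There remains the case where $a<1$ and all the $\lambda_i$ are equal, say to 1. Then $X$ is gamma with shape $a$, and $Y=X/Z$, where $Z\in[\theta_1,\theta_n]$ is independent of $X$. Hence
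$$
F_Y(t)=\E F_X(tZ),\qquad f_Y(t)=\E\bigl[Zf_X(tZ)\bigr],\qquad f_Y'(t)=\E\bigl[Z^2f_X'(tZ)\bigr],
$$
and $f_X'<0$. At $u=F_X(x)$ we have $1/J_X(u)=xf_X(x)/(x+1-a)$. Its derivative with respect to $u$ is $-1+(1-a)/(x+1-a)^2$, so $1/J_X$ is concave. The Cauchy--Schwarz and Jensen inequalities give
$$
\frac1{J_Y(F_Y(t))}\leq\E\,\frac1{J_X(F_X(tZ))}\leq\frac1{J_X(F_Y(t))},
$$
that is, $J_X\leq J_Y$.
\end{proof}

For instance, take the rates $\lambda=(2,3)$ and $\theta=(1.5,3.5)$ of the counterexample in~\cite{AHO19}. With exponential components the standby systems satisfy $X\lec Y$. With a common shape $\alpha<1$, however close to 1, they satisfy $X\les Y$ but are not comparable in the convex transform order.

The assumption on the rates is also the right one, in the following sense. Integer shapes describe a system with $\alpha_i$ exponential components of the $i$-th type.

\begin{corollary}\label{cor:nec}
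For two vectors of rates, the following are equivalent.
\begin{enumerate}
\item $\lambda\het\theta$.
\item $S_\lambda\lec S_\theta$ for all positive integers $\alpha_1,\ldots,\alpha_n$.
\item $S_\lambda\les S_\theta$ for all positive integers $\alpha_1,\ldots,\alpha_n$.
\item For all positive integers $\alpha_1,\ldots,\alpha_n$, the coefficient of variation of $S_\lambda$ does not exceed that of $S_\theta$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:convex} shows that 1 implies 2. That 2 implies 3, and 3 implies 4, are general properties of these orders~\cite{SS07}. Assume 4 and fix $i<j$. Take $\alpha_i=\alpha_j=m$, with the other shapes equal to 1. As $m\to+\infty$,
$$
m\,\frac{{\rm Var}(S_\lambda)}{(\E S_\lambda)^2}\longrightarrow\frac{1+y^2}{(1+y)^2},\qquad y=\frac{\lambda_j}{\lambda_i}.
$$
The limit is strictly increasing in $y\geq1$. Hence $\lambda_j/\lambda_i\leq\theta_j/\theta_i$, which is 1.
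\end{proof}

Since Theorems~\ref{thm:star} and~\ref{thm:convex} allow arbitrarily small shapes, they extend to limits of gamma convolutions. Call $w:(0,+\infty)\to[0,+\infty)$ \emph{admissible} if it is decreasing and $0<\int_0^\infty\log(1+w(y))\,dy<+\infty$. Let $S(w)$ be a random variable with
$$
\E e^{-sS(w)}=\exp\Bigl(-\int_0^\infty\log\bigl(1+sw(y)\bigr)\,dy\Bigr).
$$
These are exactly the nondegenerate generalized gamma convolutions with left extremity 0 (see Bondesson~\cite{Bon92}), the Thorin measure being the image of Lebesgue measure on $\{w>0\}$ under $1/w$. They are absolutely continuous, with support $[0,+\infty)$ (see Theorems~24.10 and 27.13 in Sato~\cite{Sato99}). The sum $S_\lambda$ corresponds to the step function equal to $1/\lambda_i$ on consecutive intervals of lengths $\alpha_i$, and to 0 afterwards. The function $w$ is constant on $(0,1)$ precisely when the Thorin measure has an atom of mass at least 1 at the left end of its support.

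\begin{theorem}\label{thm:ggc}
Let $k:(0,+\infty)\to[0,+\infty)$ be decreasing, and assume that $w$ and $kw$ are admissible. Then $S(w)\les S(kw)$. If, in addition, $w$ is constant on $(0,1)$, then $S(w)\lec S(kw)$.
\end{theorem}
\begin{proof}
Changing $w$ on a countable set, we may take it left continuous. For large $m$, consider the indices $j\in\{1,\ldots,m^2\}$ with $w(j/m)>0$, and set
$$
\alpha_j=\frac1m,\qquad\lambda_j=\frac1{w(j/m)},\qquad\theta_j=\frac{\lambda_j}{k(j/m)+1/m}.
$$
Then $\lambda\het\theta$, and $\ell(\lambda)\geq1$ if $w$ is constant on $(0,1)$. So the corresponding sums $X_m$ and $Y_m$ are ordered as claimed.

The step functions associated with $X_m$ and $Y_m$ converge almost everywhere to $w$ and $kw$, and are bounded by $w+kw$. By dominated convergence in the Laplace transforms, $X_m\to S(w)$ and $Y_m\to S(kw)$ in distribution. The limiting distribution functions are continuous and strictly increasing on $[0,+\infty)$. Hence $F_{Y_m}^{-1}(F_{X_m}(x))$ converges to $F_{S(kw)}^{-1}(F_{S(w)}(x))$ for every $x>0$. Pointwise limits preserve both the convexity of $R$ and the monotonicity of $R(x)/x$.
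\end{proof}

As $k$ may vanish, Theorem~\ref{thm:ggc} also compares systems with different numbers of components. We give three further illustrations.
\begin{description}
\item[{\rm\textit{Quadratic forms}.}]
Let $A$ be a real positive definite matrix of order $n\geq2$, and let $Z$ be a standard Gaussian vector. The variables $Z^{\top}A^\gamma Z$, $\gamma>0$, are gamma convolutions with all shapes equal to $1/2$, and their rates increase with $\gamma$ in the sense of $\het$. So they increase with $\gamma$ in the star transform order. If the largest eigenvalue of $A$ is multiple, they also increase in the convex transform order. If it is simple, no two of them are comparable in that order.

\item[{\rm\textit{Stable laws}.}]
The positive stable law of index $\gamma\in(0,1)$ corresponds, up to scale, to $w(y)=y^{-1/\gamma}$. Hence these laws decrease with $\gamma$ in the star transform order.

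\item[{\rm\textit{Exit times}.}]
Let $T_d$ be the exit time from the unit ball of a $d$-dimensional Brownian motion started at the centre. It is a sum of independent exponential variables with rates $j_{\nu,i}^2/2$, $i\geq1$, where $j_{\nu,i}$ are the positive zeros of the Bessel function of order $\nu=d/2-1$ (see Kent~\cite{Kent80}). By Section~15.6 in Watson~\cite{Wat44},
$$
\frac{\partial}{\partial\nu}\log j_{\nu,i}=2\int_0^\infty K_0(2j_{\nu,i}\sinh t)\,e^{-2\nu t}\,dt.
$$
The modified Bessel function $K_0$ is decreasing, so the right side decreases with $i$. Hence $j_{\nu,i}/j_{\nu+1/2,i}$ increases with $i$, and Theorem~\ref{thm:ggc} gives $T_{d+1}\lec T_d$ for every $d\geq1$.
\end{description}

\begin{remark}[An open problem]
For finite sums with $\lambda\het\theta$, the results above decide whether $X\lec Y$ in every case but one: $\ell(\theta)<\ell(\lambda)<1$, with the $\lambda_i$ not all equal. This case requires a tie $\lambda_1=\lambda_2$. It would also be of interest to describe, for one fixed list of shapes, the comparable pairs whose rates are not related by $\het$.
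\end{remark}

\end{document}
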